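# Minimality and Equivalence of Input-Output OOMs in Deterministic Subcubic Time

Claude

*Autonomous unpublished manuscript*

*A fixed set of composite operators that generates every state space in few steps*

## Summary

The minimality and equivalence theorems for input-output observable operator models (IO-OOMs) rest on generating a state space from a starting vector. For a model of dimension $d$ with $m$ operators this can take $d-1$ successive steps, and the best known deterministic procedures use $O(md^3)$ arithmetic operations. This report sharpens both theorems. It gives $m\,d^{o(1)}$ explicit composite operators, defined by the same formulas for all models, which generate the state space in $d^{o(1)}$ steps. The same construction yields deterministic algorithms that minimize an IO-OOM, decide equivalence, and find the isomorphism between equivalent minimal models in $\tilde O(md^{2.6})$ operations.

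## Contents

1. Introduction
   - 1.1 IO-OOMs and notation
2. Generating the state space of an IO-OOM
   - 2.1 Combining the operators into one
   - 2.2 Almost invariant subspaces
   - 2.3 Block operators and minimality
3. Minimizing and comparing IO-OOMs
   - 3.1 An algorithm for the state space
   - 3.2 Minimization and equivalence
4. Conclusion

References

## 1 Introduction

Thon [17] proved two main theorems about IO-OOMs. The minimality theorem characterizes the models of least dimension by two spanning conditions, and comes with a procedure for reducing any model to that dimension. The equivalence theorem says that equivalent minimal models differ by a change of basis. In this report we show that products of length $2^{O(\sqrt{\log d})}$ in a small, model-independent list of composite operators suffice in the spanning conditions (Theorem 1). We then obtain versions of both theorems that are effective in deterministic subcubic time (Theorems 2 and 3).

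IO-OOMs are weighted automata, for which minimization and equivalence go back to Schützenberger [16]. Tzeng [18] gave an $O(md^4)$ equivalence test. This was lowered to $O(md^3)$ by several authors, among them Cortes, Mohri and Rastogi [3]. Kiefer's notes [12] give the history and prove the cubic bound for both problems, and we know of no better deterministic bound. The randomized equivalence test of Kiefer et al. [13] costs $d$ times the number of nonzero matrix entries. It is faster than ours on very sparse models, but cubic on dense ones.

Fast matrix multiplication does not by itself improve the classical procedure, which may find only one new vector per step. For a single operator $\tau$, Keller-Gehrig [11] avoids this with the powers $\tau^2,\tau^4,\dots$ (see [14] for recent improvements). With two noncommuting operators there are exponentially many products to choose from. We combine the operators into one semilinear map over a field of rational functions, and show that a few values of its powers can take the place of Keller-Gehrig's squares. Earlier ideas that enter the proofs are credited where they are used.

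### 1.1 IO-OOMs and notation

Let $A$ and $O$ be finite sets of inputs and outputs, and let $m=|A||O|$. A $d$-dimensional *IO-OOM* $\mathcal M=((\tau_{a,o}),w_0)$ consists of $m$ real $d\times d$ matrices and a vector $w_0\in\mathbb R^d$ such that

$$\mathbf 1w_0=1,\qquad \mathbf 1\sum_{o\in O}\tau_{a,o}=\mathbf 1\quad(a\in A),\qquad \mathbf 1\tau_{\bar s}w_0\ge0\quad(\bar s\in(A\times O)^*). \tag{1}$$

Here $\mathbf 1$ is a row of ones, and $\tau_{\bar s}=\tau_{s_k}\cdots\tau_{s_1}$ for $\bar s=s_1\dots s_k$. Two IO-OOMs are *equivalent* if all their values $\mathbf 1\tau_{\bar s}w_0$ agree. An IO-OOM is *minimal* if no equivalent one has smaller dimension. Put

$$S=\operatorname{span}\{\tau_{\bar s}w_0\},\qquad K=\operatorname{span}\{(\mathbf 1\tau_{\bar s})^\top\},$$

with $\bar s$ ranging over all words. Theorems 1 and 2 of [17] state:

- **(M)** $\mathcal M$ is minimal iff $S=K=\mathbb R^d$.
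- **(E)** Minimal IO-OOMs $\mathcal M,\mathcal M'$ are equivalent iff there is an isomorphism $\sigma$ with $\mathbf 1\sigma=\mathbf 1$, $w_0'=\sigma w_0$ and $\tau'_{a,o}=\sigma\tau_{a,o}\sigma^{-1}$ for all $a,o$.

As in the cubic bound, we count exact arithmetic operations and tests for zero. The notation $\tilde O$ hides powers of $\log(md)$.

Let $\omega>2$ be such that $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations. Ranks, maximal nonsingular submatrices and inverses then have the same cost [9]. Fix $0<\nu\le\frac12$. Let $\omega_\nu\ge2$ be such that a matrix product with one dimension $\lceil n^\nu\rceil$ and two dimensions $n$ costs $O(n^{\omega_\nu})$. Our algorithms work with any fixed exponent

$$\gamma>\max\{\omega+\nu/2,\ 1-\nu+\omega_\nu\}. \tag{2}$$

By [19] we may take $\omega=2.372$, $\nu=0.45$ and $\omega_\nu=2.03$ over any field. The maximum in (2) is then $2.597$, so $\gamma=2.6$ is admissible.

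## 2 Generating the state space of an IO-OOM

The conditions (1) play no role in generating $S$, so we work more generally. A *system* over a field $F$ consists of $d\times d$ matrices $\tau_1,\dots,\tau_m$ and a vector $w_0\in F^d$. Its *state space* $S$ is the smallest subspace that contains $w_0$ and is invariant under all $\tau_i$. The space $K$ of an IO-OOM is the state space of the *transposed system* $((\tau_{a,o}^\top),\mathbf 1^\top)$.

The construction has two integer parameters $\rho\ge2$ and $J\ge1$. We set

$$n=2d,\qquad g=m+5,\qquad N=\rho^J,\qquad B=(2g+1)\rho,\qquad\lambda=4^{J+1}\rho .$$

We also fix a nonzero $q\in F$ whose multiplicative order, possibly infinite, satisfies

$$\operatorname{ord}(q)>g\cdot\max\{n^2,2N\}. \tag{3}$$

For $F=\mathbb R$ we take $q=2$.

For a subspace $U\subseteq F^n$, let $\widetilde U$ be its span in $F(z)^n$. A polynomial vector lies in $\widetilde U$ iff all its coefficients lie in $U$.

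### 2.1 Combining the operators into one

**Definition 1.** Put $\tau_0=I$, $\alpha=(1-z)^{m+3}$, $\beta=(1-z)^2$ and $T=\sum_{i=0}^m z^{i+2}\tau_i$. Define the $n\times n$ polynomial matrix

$$G(z)=\begin{pmatrix}\alpha I&0\\T&\alpha I\end{pmatrix}\begin{pmatrix}\beta I&zI\\0&\beta I\end{pmatrix}=\alpha\beta I+\begin{pmatrix}0&z\alpha I\\ \beta T&zT\end{pmatrix}. \tag{4}$$

Define $\theta:F(z)^n\to F(z)^n$ by $(\theta x)(z)=G(z)\,x(qz)$, and let $v=(w_0,0)\in F^n$.

We read off three properties from (4):

- $G(0)=I$;
- $G$ has degree $g$ and leading coefficient $(-1)^gI$;
- $\det G=(1-z)^{gn}$.

The map $\theta$ is an additive bijection with $\theta(fx)=f(qz)\,\theta x$ for $f\in F(z)$. It therefore maps subspaces to subspaces, preserving dimensions, sums and intersections. Its powers are

$$(\theta^jx)(z)=G_j(z)\,x(q^jz),\qquad G_j(z):=G(z)G(qz)\cdots G(q^{j-1}z),$$

and $G_j$ has degree $gj$.

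Encoding noncommuting matrices in one linear functional equation is familiar from control theory [5]. The next lemma shows that our encoding retains the state space. Its proof is a $q$-difference version of the classical Fuchs relation, which determines a global degree from local data.

**Lemma 1.**

(i) *The vectors $\theta^jv$, $j\ge0$, span $\widetilde{S\oplus S}$.*

(ii) *If $q$ has infinite order, then every $\theta$-invariant subspace of $F(z)^n$ equals $\widetilde{X\oplus X}$ for some $X\subseteq F^d$ invariant under all $\tau_i$.*

*Proof.* Let $Z$ be $\theta$-invariant of dimension $r\ge1$. Scale the exterior product of a basis of $Z$ to a vector $P(z)$ with coprime polynomial coordinates, and let $h$ be its degree. Then $P$ has no zero in the algebraic closure of $F$. Invariance gives

$$\big(\textstyle\bigwedge^rG(z)\big)P(qz)=c(z)P(z), \tag{5}$$

and $c$ is a polynomial because the coordinates of $P$ are coprime.

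Setting $z=0$ gives $c(0)=1$. Comparing leading terms shows that $c$ has degree $gr$ and leading coefficient $(-1)^{gr}q^h$. At a root of $c$, equation (5) forces $G$ to be singular, so the only root is $1$. Hence $c=(1-z)^{gr}$, and therefore $q^h=1$.

Suppose that $h<\operatorname{ord}(q)$. Then $h=0$, so $Z=\{x:x\wedge P=0\}$ equals $\widetilde U$ for some $U\subseteq F^n$. Let $E_{12}(x,y)=(y,0)$ and $E_{21}(x,y)=(0,x)$. The matrix

$$G-\alpha\beta I=zE_{12}+O(z^2)$$

maps $U$ into $\widetilde U$, so $E_{12}U\subseteq U$. Consequently

$$G-\alpha\beta I-z\alpha E_{12}=z^2E_{21}+O(z^3)$$

also maps $U$ into $\widetilde U$, so $E_{21}U\subseteq U$. It follows that $U=X\oplus X$ for some $X\subseteq F^d$. For $x\in X$, the second component of $G(z)(x,0)$ is $\beta Tx$. Thus all coefficients $\tau_ix$ of $Tx$ lie in $X$. This proves (ii).

For (i), assume $v\neq0$ and let $Z$ be the span of the $\theta^jv$. As soon as one of these vectors depends on its predecessors, those predecessors span an invariant subspace. So $v,\theta v,\dots,\theta^{r-1}v$ is a basis of $Z$, and $h\le gr(r-1)/2<\operatorname{ord}(q)$ by (3). By the above, $Z=\widetilde{X\oplus X}$ with $X$ invariant and $w_0\in X$, whence $X\supseteq S$. Conversely, $\widetilde{S\oplus S}$ is $\theta$-invariant and contains $v$, so it contains $Z$. $\square$

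### 2.2 Almost invariant subspaces

**Definition 2.** The *defect* of a linear or semilinear map $H$ on a subspace $U$, and the *distance* between two subspaces, are

$$\partial(H,U)=\dim(U+HU)-\dim U,\qquad\operatorname{dist}(U,Z)=\dim(U+Z)-\dim(U\cap Z).$$

For matrices we have

$$\partial(HH',U)\le\partial(H,U)+\partial(H',U), \tag{6}$$

since $H'U\subseteq U+Y$ implies $HH'U\subseteq HU+HY$. Also, both $(U+Z)/U$ and $(U+Z)/Z$ have dimension at most $\operatorname{dist}(U,Z)$.

A subspace with bounded defect under an entire group is close to an invariant one (Wagner [20], Kazhdan and Polishchuk [10]). We need a version that assumes this only for a short range of powers of one map. The proof uses the Harder–Narasimhan filtration of a tuple of subspaces (cf. [4]), whose required properties we derive.

**Lemma 2.** *Let $U\subseteq F(z)^n$ satisfy $\partial(\theta^j,U)\le D$ for $0\le j\le L$, where $L$ is an integer with $L>3D$. Then there is a $\theta$-invariant subspace $Z$ with $\operatorname{dist}(U,Z)\le6D$.*

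*Proof.* We first attach a family of subspaces to any tuple, then find an invariant member, and finally bound its distance from $U$.

*The family.* For a tuple $\mathcal Y=(Y_1,\dots,Y_L)$ of subspaces and a real $\mu\ge0$, let

$$f_\mu(X)=\sum_j\dim(X\cap Y_j)-\mu\dim X .$$

The inclusion $(X+X')\cap Y_j\supseteq(X\cap Y_j)+(X'\cap Y_j)$ gives

$$f_\mu(X+X')+f_\mu(X\cap X')\ge f_\mu(X)+f_\mu(X').$$

So a sum of maximizers is a maximizer, and there is a largest maximizer $Z_\mu(\mathcal Y)$.

The function $\mu\mapsto\max_Xf_\mu(X)$ is a maximum of finitely many affine functions. It equals $\sum_j\dim Y_j$ at $0$, vanishes for $\mu\ge L$, and has slope $-\dim Z_\mu(\mathcal Y)$ wherever it is differentiable. Hence

$$\int_0^L\dim Z_\mu(\mathcal Y)\,d\mu=\sum_j\dim Y_j. \tag{7}$$

Now suppose that $Y_j\subseteq Y_j'$ for all $j$, and let $f'_\mu$ belong to $\mathcal Y'$. The difference $f'_\mu(X)-f_\mu(X)$ is the sum of the dimensions of the images of $X\cap Y'_j$ in $Y'_j/Y_j$, so it is nondecreasing in $X$. For $Z=Z_\mu(\mathcal Y)$ and $Z'=Z_\mu(\mathcal Y')$ we get

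$$f'_\mu(Z+Z')-f'_\mu(Z')\ge f_\mu(Z+Z')-f_\mu(Z')\ge f_\mu(Z)-f_\mu(Z\cap Z')\ge0 .$$

Thus $Z+Z'$ maximizes $f'_\mu$, which means that

$$Z_\mu(\mathcal Y)\subseteq Z_\mu(\mathcal Y'). \tag{8}$$

*An invariant member.* Take

$$\mathcal Y=(U,\theta U,\dots,\theta^{L-1}U),\qquad\mathcal Y'=(U+\theta^LU,\theta U,\dots,\theta^{L-1}U).$$

Up to reordering, both $\mathcal Y$ and $\theta\mathcal Y$ are contained entrywise in $\mathcal Y'$. By (8), $Z_\mu(\mathcal Y')$ contains both $Z_\mu(\mathcal Y)$ and $Z_\mu(\theta\mathcal Y)=\theta Z_\mu(\mathcal Y)$.

By (7), the nonnegative integer $\dim Z_\mu(\mathcal Y')-\dim Z_\mu(\mathcal Y)$ has integral at most $D<L/3$. It therefore vanishes for some $\mu\in[L/3,2L/3]$. For this $\mu$, the space $Z=Z_\mu(\mathcal Y)=Z_\mu(\mathcal Y')$ is $\theta$-invariant.

*The distance.* Let $u=\dim U$ and $c=\dim(U\cap Z)$. The space $U\cap\theta^jU$ has codimension at most $D$ in both $U$ and $\theta^jU$. Therefore

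$$L(u-D)-\mu u\le f_\mu(U)\le f_\mu(Z)\le L(c+D)-\mu\dim Z .$$

Rearranging gives $(L-\mu)(u-c)+\mu(\dim Z-c)\le2LD$. Both $\mu$ and $L-\mu$ are at least $L/3$, so

$$\operatorname{dist}(U,Z)=(u-c)+(\dim Z-c)\le6D.\qquad\square$$

### 2.3 Block operators and minimality

We now return from $F(z)$ to $F$.

**Definition 3.** The *block operators* of a system are the $JB$ matrices

$$H_{l,i}=G_{\rho^l}\big(q^{i\rho^l}\big),\qquad0\le l<J,\quad0\le i<B .$$

In other words, for each $l$ we cut the sequence $G(1),G(q),G(q^2),\dots$ into pieces of length $\rho^l$ and multiply out each of the first $B$ pieces. Each block operator is a $2\times2$ array of noncommutative polynomials in $\tau_1,\dots,\tau_m$. These polynomials depend only on $m,\rho,l,i$ and $q$.

The following proposition is the central step. Its proof counts the zeros of a minor, with multiplicity, along a geometric progression. This device comes from the construction of rank condensers and subspace designs [6, 8].

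**Proposition 1.** *Let $U\subseteq F^n$. Suppose that every block operator has defect at most $e$ on $U$, where $\lambda e<N$. Then there is a $\theta$-invariant subspace $Z$ with $\operatorname{dist}(\widetilde U,Z)\le\lambda e$.*

*Proof.* Let $R_j(z)$ be the polynomial matrix obtained by restricting $G_j(z)$ to $U$ and projecting to $F^n/U$. Since $\theta^j\widetilde U=G_j(z)\widetilde U$, its rank over $F(z)$ is $D_j:=\partial(\theta^j,\widetilde U)$. Its rank at a point $x\in F$ is $\partial(G_j(x),U)$, which is at most $D_j$.

Let $\Delta_l=\max\{D_j:0\le j<\rho^l\}$, so that $\Delta_0=0$. We claim that

$$\Delta_{l+1}\le4\Delta_l+2\rho e\qquad(0\le l<J). \tag{9}$$

Fix $j<\rho^{l+1}$, and let $0\le p<2g\rho^{l+1}$. The interval $[p,p+j)$ lies in $[0,B\rho^l)$. Cutting it at the multiples of $\rho^l$ writes

$$G_j(q^p)=G(q^p)\cdots G(q^{p+j-1})$$

as a product of at most $\rho$ block operators and at most two factors $G_{j'}(q^{p'})$ with $j'<\rho^l$. By (6),

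$$\operatorname{rank}R_j(q^p)\le e':=2\Delta_l+\rho e .$$

If $D_j>e'$, choose a nonzero minor of $R_j$ of size $D_j$. Its degree is at most $D_j\,g\rho^{l+1}$. At each point $q^p$, a constant change of basis makes $D_j-e'$ columns of the submatrix vanish, so the minor has a zero of at least that order. The points are distinct by (3). Hence

$$2g\rho^{l+1}(D_j-e')\le D_j\,g\rho^{l+1}.$$

So $D_j\le2e'$ in all cases, which proves (9).

By (9), $\Delta_J\le\frac23\,4^J\rho e$, and thus $6\Delta_J\le\lambda e<N$. Since $N\ge2$, we have $3\Delta_J<N/2\le N-1$. Lemma 2 now applies with $D=\Delta_J$ and $L=N-1$. $\square$

We generate the state space with the block operators by setting

$$V_0=\operatorname{span}\{v\},\qquad V_{i+1}=V_i+\sum_HHV_i, \tag{10}$$

where $H$ ranges over the block operators. All $V_i$ lie in $S\oplus S$.

**Proposition 2.** *We have $V_i=S\oplus S$ in each of the following cases:*

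(i) *$i\ge N+\lambda n/N+\lambda\ln N$;*

(ii) *$q$ has infinite order, $N\ge n$, and $i\ge\lceil\log_2n\rceil\cdot\lceil\lambda\ln(2N)\rceil$.*

*Proof.* Let $\delta_i=\dim V_{i+1}-\dim V_i$, and let $\kappa_i$ be the codimension of $V_i$ in $S\oplus S$. Every block operator has defect at most $\delta_i$ on $V_i$. Whenever $\lambda\delta_i<N$, Proposition 1 therefore gives a $\theta$-invariant $Z_i$ with

$$\dim\big((\widetilde V_i+Z_i)/Z_i\big)\le\lambda\delta_i,\qquad\dim\big((\widetilde V_i+Z_i)/\widetilde V_i\big)\le\lambda\delta_i. \tag{11}$$

*Case (i).* The matrices $G(1),\dots,G(q^g)$ are block operators, and by interpolation $G(z)$ is an $F[z]$-linear combination of them. So $\theta\widetilde V_j\subseteq\widetilde V_{j+1}$ for all $j$, and $\widetilde V_i$ contains $v,\theta v,\dots,\theta^iv$.

Let $i\ge N-1$, and suppose that $\lambda\delta_i<N$. By (11), these $i+1$ vectors are dependent modulo $Z_i$. Thus, for some $k\le i$, the vector $\theta^kv$ lies in $Z_i+\operatorname{span}\{\theta^jv:j<k\}$. This space is then $\theta$-invariant and contains $v$. Lemma 1(i) gives $\widetilde{S\oplus S}\subseteq\widetilde V_i+Z_i$, and (11) gives $\kappa_i\le\lambda\delta_i$. We have shown that

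$$\delta_i\ge\min\{N,\kappa_i\}/\lambda\qquad(i\ge N-1).$$

At most $\lambda n/N$ of these steps have $\kappa_i\ge N$. Afterwards $\kappa_{i+1}\le(1-1/\lambda)\kappa_i$, so $\lceil\lambda\ln N\rceil$ further steps bring $\kappa_i$ below $1$.

*Case (ii).* Let $t=\lceil\lambda\ln(2N)\rceil$. Keeping $m,\rho,J,q$ fixed, consider the following statement about systems of all dimensions:

$$\dim V_i\ge\min\{2^k,\,2\dim S\}\qquad\text{for all }i\ge kt. \tag{12}$$

It holds for $k=0$. We assume it for some $k$ with $2^k\le N$ and prove it for $k+1$.

Let $i\ge kt$, and suppose that $\lambda\delta_i<2^k$. By Lemma 1(ii), $Z_i=\widetilde{X\oplus X}$ with $X$ invariant. The quotient system on $F^d/X$ has block operators given by the same polynomials. Its spaces (10) are therefore the images of ours, and its state space is the image of $S$.

By (11), the image of $V_i$ has dimension less than $2^k$. By (12) for the quotient system, it must equal the image of $S\oplus S$. Hence $S\oplus S\subseteq V_i+(X\oplus X)$, and (11) gives $\kappa_i\le\lambda\delta_i$. We have shown that

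$$\delta_i\ge\min\{2^k,\kappa_i\}/\lambda\qquad(i\ge kt).$$

Let $y_i=\min\{2^{k+1},2\dim S\}-\dim V_i$. For $i\ge kt$, statement (12) gives $y_i\le\min\{2^k,\kappa_i\}$, so $y_{i+1}\le(1-1/\lambda)y_i$. After $t$ steps the integer $y_i$ is at most $2^k/(2N)<1$. This proves (12) for $k+1$.

Since $N\ge n$, the induction reaches $k=\lceil\log_2n\rceil$, where (12) says that $V_i=S\oplus S$. $\square$

The sharpened minimality criterion follows as a corollary.

**Theorem 1.** *Let $J=\lceil\sqrt{\log_2(2d)}\,\rceil$, $\rho=2^J$ and $q=2$, so that there are*

$$(2m+11)J2^J=m\,2^{O(\sqrt{\log d})}$$

*block operators. Let*

$$\ell=4J^2(J^2+1)\,8^J=2^{O(\sqrt{\log d})}.$$

*For every $d$-dimensional IO-OOM, the products of at most $\ell$ block operators, applied to $(w_0,0)$, span $S\oplus S$. The corresponding vectors of the transposed system span $K\oplus K$. In particular, the IO-OOM is minimal iff both sets of vectors span $\mathbb R^{2d}$.*

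*Proof.* Here $N=2^{J^2}\ge n$, $\lambda=4\cdot8^J$, $\lceil\log_2n\rceil\le J^2$ and $\ln(2N)\le J^2+1$. Apply Proposition 2(ii) and (M). $\square$

With the observable operators alone, products of length $d-1$ can be necessary, as a deterministic cycle through $d$ states shows.

## 3 Minimizing and comparing IO-OOMs

The basic computational task is to find a basis of the state space of a given system. Long block operators save steps in (10) but are expensive to form. We balance the two costs by taking $N$ of order $n^\nu$.

### 3.1 An algorithm for the state space

Fix a constant $J$ so large that $\gamma-1/J$ still exceeds the maximum in (2). Let $\rho$ be the least power of $4$ with $\rho\ge n^{\nu/J}$. Then

$$N=\Theta(n^\nu),\qquad\lambda=O(\rho),\qquad B=O(m\rho),\qquad\rho^2=O(n^{1/J}).$$

The algorithm has two steps:

1. Compute the block operators.
2. Compute bases of the spaces (10) until $V_{i+1}=V_i$.

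By Proposition 2(i), the final space is $S\oplus S$. A basis of $S$ is then extracted from the first components in $O(n^\omega)$ operations.

#### 3.1.1 Computing the block operators

We use the baby-step giant-step method for matrix recurrences [2], in its $q$-version [1]. Multiplication, multipoint evaluation and interpolation of polynomials take a quasi-linear number of operations [7].

Fix $l<J$ and write $\rho^l=k^2$, where $k$ is a power of $2$. First compute the polynomial matrix $G_k$ from

$$G_{2j}(z)=G_j(z)\,G_j(q^jz).$$

By evaluation and interpolation at powers of $q$, this costs $\tilde O(gk\,n^\omega)$. Next evaluate $G_k$ at the $Bk$ points $q^{pk}$, $0\le p<Bk$, at cost $\tilde O(Bk\,n^2)$. Finally form

$$H_{l,i}=G_k\big(q^{(ik)k}\big)\,G_k\big(q^{(ik+1)k}\big)\cdots G_k\big(q^{(ik+k-1)k}\big)\qquad(0\le i<B)$$

with fewer than $Bk$ matrix products. Since $k\le\sqrt N$, the total over all $l$ is

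$$\tilde O\big(m\rho\,n^{\omega+\nu/2}\big). \tag{13}$$

#### 3.1.2 Computing the spaces $V_i$

We store the space $V$ found so far by a basis and by an $n\times n$ matrix $P$ with $\ker P=V$. Initially $V=0$ and $P=I$. New vectors are inserted in batches of at most $b=\lceil n^\nu\rceil$.

To insert the columns of a matrix $Y$, compute $PY$. By Gaussian elimination, select a maximal independent set $Y'$ of its columns and a left inverse $\Lambda$ of $Y'$. Append the corresponding columns of $Y$ to the basis, and replace $P$ by $P-Y'(\Lambda P)$.

A vector $x$ lies in the new kernel iff $Px\in\operatorname{im}Y'$, that is, iff $x\in V+\operatorname{im}Y$. So the update is correct. The elimination costs $O(nb^2)=O(n^2)$, because $\nu\le\frac12$. The three matrix products cost $O(n^{\omega_\nu})$.

We begin by inserting $v$. To pass from $V_i$ to $V_{i+1}$, it suffices to apply each block operator to the basis vectors added in the preceding step and to insert the results. Applying one block operator to one batch also costs $O(n^{\omega_\nu})$.

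By Proposition 2(i) and $\nu\le\frac12$, the number of steps is $R=O(\rho\,n^{1-\nu})$. At most $n$ basis vectors are ever added, so each block operator is applied to at most $R+n/b$ batches. The total cost is

$$O\big(JB(R+n/b)\,n^{\omega_\nu}\big)=O\big(m\rho^2n^{1-\nu+\omega_\nu}\big). \tag{14}$$

Both (13) and (14) are $\tilde O(mn^\gamma)$ by the choice of $J$. We have proved:

**Proposition 3.** *Given a system over $F$ and an element $q$ satisfying (3), a basis of its state space can be computed deterministically in $\tilde O(md^\gamma)$ operations.*

### 3.2 Minimization and equivalence

The two algorithmic theorems now follow by the standard reductions (cf. [12, 17]). They hold for every $\gamma$ satisfying (2), in particular for $\gamma=2.6$.

**Theorem 2.** *There is a deterministic algorithm that, given a $d$-dimensional IO-OOM, decides whether it is minimal and constructs an equivalent minimal IO-OOM in $\tilde O(md^\gamma)$ operations.*

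*Proof.* Compute bases of $S$ and $K$ by Proposition 3. By (M), this decides minimality.

*Construction.* Let $S_0=S\cap K^\perp$. This space is invariant under all $\tau_{a,o}$ and is annihilated by $\mathbf 1$. The matrix of inner products between the two bases has rank $r=\dim S/S_0$. A nonsingular $r\times r$ submatrix selects basis vectors of $K$, which we take as the rows of $\Pi$, and basis vectors of $S$, which we take as the columns of $\Phi$.

The restriction of $\Pi$ to $S$ has rank $r$ and vanishes on $S_0$, so its kernel is $S_0$. With $\Psi=\Phi(\Pi\Phi)^{-1}$, it follows that

$$w-\Psi\Pi w\in S_0\qquad(w\in S). \tag{15}$$

In particular $\mathbf 1\Psi\Pi w_0=1$, so $\eta=\mathbf 1\Psi$ has a nonzero entry $\eta_j$. Let $\Gamma$ be the identity matrix with its $j$-th row changed so that $\mathbf 1\Gamma=\eta$. Its determinant is $\eta_j$. Replacing $\Pi$ by $\Gamma\Pi$ and $\Psi$ by $\Psi\Gamma^{-1}$ preserves (15) and achieves $\mathbf 1\Psi=\mathbf 1$. We set

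$$\tau'_{a,o}=\Pi\tau_{a,o}\Psi,\qquad w_0'=\Pi w_0 .$$

All of this takes $O(md^\omega)$ operations.

*Correctness.* By (15), every $w\in S$ satisfies

$$\tau'_{a,o}\Pi w=\Pi\tau_{a,o}w,\qquad\mathbf 1\Pi w=\mathbf 1w.$$

So the new model has the same values on all words, and it inherits the first and third conditions in (1). It inherits the second because $\Pi S=\mathbb R^r$.

Its state space is $\Pi S=\mathbb R^r$. Moreover, if $w\in S$ and $\mathbf 1\tau'_{\bar s}\Pi w=0$ for all $\bar s$, then $w\in S_0$ and so $\Pi w=0$. Thus the vectors $(\mathbf 1\tau'_{\bar s})^\top$ also span $\mathbb R^r$, and the model is minimal by (M). $\square$

**Theorem 3.** *There is a deterministic algorithm that decides the equivalence of two IO-OOMs of dimension at most $d$ in $\tilde O(md^\gamma)$ operations. If they are minimal and equivalent, it also returns the isomorphism $\sigma$ of (E).*

*Proof.* Apply Proposition 3 to the operators $\tau_{a,o}\oplus\tau'_{a,o}$ and the starting vector $(w_0,w_0')$. Write the resulting basis as the columns of $\binom{X}{X'}$. These columns span the same space as the vectors $(\tau_{\bar s}w_0,\tau'_{\bar s}w_0')$. So the models are equivalent iff $\mathbf 1X=\mathbf 1X'$.

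If the models are minimal and equivalent, this space is the graph of $\sigma$, by (M) and (E). Then $X$ is invertible and $\sigma=X'X^{-1}$. $\square$

**Remark 1.** The saving does not depend on unit-cost arithmetic with large numbers. For a system over a fixed finite field, pass to an extension with $\Theta(md^2)$ elements, large enough that a generator $q$ of its multiplicative group satisfies (3). The extension and $q$ can be found by exhaustive search in time $\tilde O(md^2)$, and each field operation takes polylogarithmic time.

The test of Theorem 3, with arbitrary output functionals in place of $\mathbf 1$, then decides equivalence of weighted automata over that field in deterministic *time* $\tilde O(md^{2.6})$. This includes language equivalence of unambiguous finite automata, since their numbers of accepting runs are $0$ or $1$ and can be compared modulo $2$.

**Remark 2.** Every $\omega<3$ gives a subcubic bound. Cutting a rectangular product into squares shows that $\omega_\nu=2+\nu(\omega-2)$ is admissible, and then both terms in (2) are below $3$ for small $\nu$. Better multiplication algorithms lower the exponent further. A recent preprint [15] bounds the matrix multiplication exponent over $\mathbb C$ by $9/4$. Together with the bound $\omega_{1/2}<2.05$ from [19], this would allow $\gamma=2.55$ in Theorems 2 and 3. The value $2.6$ does not rely on that preprint.

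## 4 Conclusion

We have shown that one explicit list of $m\,d^{o(1)}$ composite operators generates the state space of every $d$-dimensional IO-OOM in $d^{o(1)}$ steps. A truncated list can be computed cheaply enough to lower the deterministic cost of the minimality and equivalence theorems from $O(md^3)$ to $\tilde O(md^{2.6})$. No genericity or conditioning assumption on the model is needed.

Several questions remain open:

- The exponent $\gamma$ is still larger than $\omega$. The obstacle is the roughly $\sqrt N$ matrix products spent on a block operator of length $N$. If the operators of Theorem 1 could be formed in $m\,d^{\omega+o(1)}$ operations, the same bound would hold in Theorems 2 and 3.
- For inequivalent models, our test does not return a word on which they differ, as the cubic algorithm does. We do not know how to find such a word deterministically within the same bound.
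- The bounds are asymptotic, with very large constants, and assume exact arithmetic. Models estimated from data would call for a numerically stable version.
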